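# The Price of Not Knowing the Drift: A Noise Threshold for Adaptation in Non-stationary Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

A non-stationary bandit algorithm is rarely told how fast the rewards drift. With noise of constant size, this is known to cost only logarithmic factors. We determine the cost at every noise level $\sigma\in[0,1]$, up to a factor $O(\log^5T)$. We use the drift model of the UEP paper, with $K$ arms, a known horizon $T\ge K$, Gaussian noise, and means in $[0,1]$ fixed in advance and satisfying $|\mu_{i,t}-\mu_{i,s}|\le((t-s)/t)^d$. The smallest factor by which one policy can stay within the minimax regret for all $d$ is

$$\max\Big\{1,\ \min\big\{(T/K)^{1/8},\ (K/(\sigma^3T))^{1/4}\big\}\Big\}.$$

Adaptation therefore stops being free at $\sigma=(K/T)^{1/3}$. This follows from a lower bound and a one-parameter family of policies that matches it for all exponents and all concave drift laws simultaneously. Without noise, the price for deterministic policies is $(T/K)^{1/4}$.

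## 1 Introduction

When reward means drift, a bandit policy must revisit arms that looked bad. How often depends on a drift rate that the learner seldom knows. The UEP paper (Anonymous) describes this rate by an exponent $d$, estimates $d$ from past rewards, and tunes its windows with the estimate. It states a regret bound of $\tilde O(K^{(3d+2)/(2d+1)}T^{(d+1)/(2d+1)})$ and aims to need no prior knowledge of the environment.

At constant noise this aim is attainable. Suk (2024) obtains the optimal Hölder rate $\tilde O(K^{d/(2d+1)}T^{(d+1)/(2d+1)})$ without knowing the exponent. Neither bound improves as the noise shrinks, although the minimax regret does. Noise is small, for example, when each reward averages a large batch of users.

*Can one policy attain the noise-dependent minimax regret for every $d$?* We show that the answer depends on the noise level. Our results, all tight up to $O(\log^5T)$, are as follows.

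1. **A lower bound.** Suppose a policy has regret at most $B\ge K$ on stationary instances. For every $d<1$, it has worst-case regret $\Omega\big(T(K/(32B))^{(1+d)/(1-d)}\big)$ under exponent $d$.
2. **A matching family of policies.** This is the only obstruction to adaptation. Every policy is matched, on all the drift classes we consider at once, by a policy $\pi_B$ that knows neither the drift nor the noise level.
3. **The price of adaptation.** The noise threshold is $(K/T)^{1/3}$ when only the exponent is unknown. It is $(K/T)^{1/6}$ when the drift constant is also unrestricted.

## 2 Related Work

**Smooth drift:** Krishnamurthy & Gopalan (2021), Manegueu et al. (2021) and Jia et al. (2023) study known smoothness. Suk (2024), building on Suk & Kpotufe (2022), adapts to unknown smoothness, including higher orders that we do not treat. For $\sigma=1$ and $d\le1$ our rate is Suk's, and that case is not new.

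**Low noise:** Wei et al. (2016) show that under a switching or total-variation budget, regret grows polynomially even without noise. Zhang (2026) gives variance-aware bounds under a variation budget and studies adaptation costs in that model. Those classes permit jumps. In ours, a change needs time to build up, and noiseless regret at $d=1$ is only $\tilde O(K)$. This build-up time produces the thresholds above.

**Costs of adaptation:** Our main lower bound adapts the argument of Garivier & Moulines (2011), which hides a change where an arm is rarely sampled. We tune the initial gap against the drift law and prove that the resulting bound is tight. Locatelli & Carpentier (2018) and Hadiji (2019) give analogous trade-offs for unknown smoothness across a continuum of arms.

**Algorithmic ideas:** We borrow drift-aware indices (Slivkins & Upfal, 2008), random tests at many scales (Auer et al., 2019), testing for failures of optimism (Wei & Luo, 2021), and inverse-gap sampling (Abe & Long, 1999). The added difficulty at low noise is that the first pull of a test can dominate its cost, and that cost is an unknown, moving gap.

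## 3 Problem Formulation

**Non-stationary bandit problem:** Let $T\ge K\ge2$, $N=T/K$ and $\sigma\in[0,1]$. An instance fixes means $\mu_{i,t}\in[0,1]$ and noise levels $\sigma_i\le\sigma$. Pulling arm $i$ in round $t$ returns $r_t$, which is $\mu_{i,t}$ plus independent $\mathcal N(0,\sigma_i^2)$ noise. Policies know $K$ and $T$ and may randomize. The letter $c$ denotes a positive universal constant that may change between occurrences.

**Definition 1** (Drift law). *A drift law is either*

- *(a) a continuous, concave, nondecreasing $\varphi:[0,\infty)\to[0,1]$ with $\varphi(0)=0$, or*
- *(b) $\varphi(z)=z^d$ with $d>1$.*

*The class $\mathcal E(\varphi)$ consists of the instances with $|\mu_{i,t}-\mu_{i,s}|\le\varphi((t-s)/t)$ for all $i$ and all $s<t$.*

UEP's Definition 1 uses $Cz^d$. For $d\le1$ and any $C$, this is of type (a) after capping at 1. We write $\varphi_d$ for the law with $C=1$, and $\varphi_\infty=0$ for stationary instances.

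Put $\omega_n(a)=\varphi(a/n)$ in case (a), and $\omega_n(a)=an^{-d}$ in case (b). Both are concave in $a$. The definition gives two facts.

- **(F1)** If $|\mu_{i,t}-\mu_{i,s}|\le\omega_T(t-s)$ always holds, the instance is in $\mathcal E(\varphi)$.
- **(F2)** In $\mathcal E(\varphi)$, $|\mu_{i,t}-\mu_{i,s}|\le\omega_n(t-s)$ for $n\le s<t$. In case (b), sum the one-step bounds.

**Objective:** With $\mu_t^*=\max_i\mu_{i,t}$ and $I_t$ the pulled arm, define

$$R_\pi(\varphi)=\sup_{\mathcal E(\varphi)}\mathbb E\sum_{t\le T}(\mu^*_t-\mu_{I_t,t}).$$

**Definition 2** (Regret scales). *Let $\eta_n=\sup_{w>0}\min\{\omega_n(w),\sigma\sqrt{K/w}\}$ and*

$$\Psi(\varphi)=K+\sigma\sqrt{KT}+T\omega_T(K)+T\eta_T .$$

*For $B\ge K$, with $\sup\emptyset=0$, let*

$$\mathcal W(\varphi,B)=\Big\{w\in(0,T]:\omega_T(w)>\frac{Bw}{KT}\Big\},\qquad G(\varphi,B)=\sup_{w\in\mathcal W(\varphi,B)}w\,\omega_T(w).$$

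For the power laws these evaluate as follows.

| Exponent | $\Psi(\varphi_d)$, within a factor 2 | $G(\varphi_d,B)$ |
|---|---|---|
| $0<d<1$ | $K^dT^{1-d}+T(\sigma^2K/T)^{d/(2d+1)}$ | $T(K/B)^{(1+d)/(1-d)}$ |
| $1\le d\le\infty$ | $K+\sigma\sqrt{KT}+(\sigma^2K)^{1/3}T^{1-d/3}$ | $0$ |

**Motivation:** With regret budget $B$, a policy can revisit a typical arm of gap $g$ about once every $gKT/B$ rounds. The set $\mathcal W$ contains the waiting times during which the arm can overcome such a gap. The quantity $G$ is the loss from missing one such excursion.

## 4 Theory

The lower bounds take $\sigma_i=\sigma$ and share one construction. For an integer $w\ge1$ with $2w-1\le T$, the horizon contains at least $T/(4w)$ disjoint *segments* of $2w-1$ rounds. A *tent* of height $h$ adds $h(1-|j-w|/w)$ to one arm in round $j$ of a segment. Its values sum to $hw$, and its excesses over $h/2$ sum to at least $hw/4$.

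Suppose $h\le\omega_T(w)$, and add tents to zero-mean arms of a stationary instance. Each mean then changes by at most $h\min\{1,a/w\}\le\omega_T(a)$ over $a$ rounds. By (F1), the result is in $\mathcal E(\varphi)$.

**Lemma 1** (Known drift). *Every policy has $R_\pi(\varphi)\ge\Psi(\varphi)/c$.*

*Proof.* Raise a random arm in each segment, as in Auer et al. (2002) and Besbes et al. (2014). Appendix A.1 gives the calculation. ∎

**Lemma 2** (Hidden excursion). *If $B\ge\max\{K,R_\pi(0)\}$, then $R_\pi(\varphi)\ge G(\varphi,32B)/c$.*

*Proof.* Take $w_1\in\mathcal W(\varphi,32B)$. Since $\omega_T(w_1)\le1$, we have $w_1\le T/32$. If $w_1<1$, then $w_1\omega_T(w_1)<1$ and Lemma 1 suffices. Otherwise put $w=\lfloor w_1\rfloor$ and $h=\omega_T(w)$. Concavity gives

$$h>\frac{32Bw}{KT},\qquad h\ge\frac{\omega_T(w_1)}2,\qquad w\ge\frac{w_1}2. \tag{1}$$

Consider the stationary instance where arm 1 has mean $h/2$ and all other arms have mean 0. The other arms receive at most $2B/h$ pulls in expectation. There are at least $KT/(8w)$ pairs consisting of such an arm and a segment. By (1), some pair receives fewer than $1/2$ pulls in expectation.

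Add a tent of height $h$ to this pair. The two instances produce the same observations until the arm is pulled in that segment. So with probability at least $1/2$ it is never pulled there, and the policy loses at least $hw/4$. The expected regret is at least $w_1\omega_T(w_1)/32$. ∎

### 4.1 Regret Bounds

Every class contains the stationary instances, so the two lemmas give our lower bound.

**Theorem 1.** *Let $\pi$ be any policy, possibly knowing $\sigma$, and let $B=\max\{K,R_\pi(0)\}$. For every drift law,*

$$R_\pi(\varphi)\ge\big[\Psi(\varphi)+B+G(\varphi,32B)\big]/c .$$

**Theorem 2.** *For every $B\ge K$, the policy $\pi_B$ of Section 5, which uses only $K$, $T$ and $B$, satisfies*

$$R_{\pi_B}(\varphi)\le c\,(\log T)^5\big[\Psi(\varphi)+B+G(\varphi,B)\big]$$

*for every drift law and every $\sigma\in[0,1]$.*

*Proof.* We split regret at the largest optimistic index and bound the two parts separately. Appendices A.2–A.6 give the full argument. ∎

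**Corollary 1.** *Fix $\sigma$.*

1. *For every policy $\pi$ there is a $B$ such that $R_{\pi_B}(\varphi)\le c(\log T)^5R_\pi(\varphi)$ for all drift laws simultaneously.*
2. *The minimax regret on $\mathcal E(\varphi)$ lies between $\Psi(\varphi)/c$ and $c(\log T)^5\Psi(\varphi)$.*

*Proof.* For part 1, take $B=32\max\{K,R_\pi(0)\}$. For part 2, take $B=\Psi(\varphi)$. Every $w\ge K$ has $\omega_T(w)/w\le\omega_T(K)/K\le B/(KT)$. Hence $\mathcal W\subset(0,K)$ and $G\le K$. ∎

At $\sigma=1$, this confirms the lower bound $\Omega(K^{1/3}T^{1-d/3})$ stated in UEP's Appendix A.9 for $d\ge1$. It also shows that this bound cannot hold for $d<1$.

### 4.2 The Price of Adaptation

For a family $\Phi$ of drift laws, define

$$\mathrm{Price}(\Phi)=\inf_\pi\sup_{\varphi\in\Phi}R_\pi(\varphi)/\Psi(\varphi),$$

where the policy may know $\sigma$. Write $X\approx Y$ for $Y/c\le X\le c(\log T)^5Y$, and let $A=1+\sigma\sqrt N$. Negative powers of zero are infinite.

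**Theorem 3.** *For an unknown exponent with $C=1$,*

$$\mathrm{Price}(\{\varphi_d:0<d\le\infty\})\approx\max\Big\{1,\min\big\{N^{1/8},(\sigma^3N)^{-1/4}\big\}\Big\}. \tag{2}$$

*For the family of all drift laws,*

$$\mathrm{Price}\approx\max\Big\{1,\min\big\{(N/A^2)^{1/3},\ (N/(\sigma^2A^4))^{1/7}\big\}\Big\}. \tag{3}$$

*The lower bound in (3) needs only the laws $\min\{1,Cz\}$ with $C\ge0$.*

*Proof.* Optimize $B$ in Theorems 1 and 2, as done in Appendix A.7. ∎

Write $\sigma=N^{-\gamma}$. The right side of (2) is 1 for $\gamma\le1/3$, is $N^{(3\gamma-1)/4}$ for $1/3\le\gamma\le1/2$, and is $N^{1/8}$ beyond that. The right side of (3) becomes a positive power of $N$ once $\gamma>1/6$, and equals $N^{1/3}$ without noise.

### 4.3 Deterministic Policies

A deterministic rule that estimates $d$ from its own noiseless data pays more, because excursions can be hidden between all of its samples. Let $G^{\rm det}(\varphi,B)=T\sup_{w\in\mathcal W(\varphi,B)}\omega_T(w)$. For $\varphi_d$ with $d<1$, this is $T(K/B)^{d/(1-d)}$.

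**Theorem 4.** *Let $\sigma=0$. For deterministic policies, Theorem 1 holds with $G^{\rm det}$ in place of $G$. For each $B\ge K$, a deterministic policy has regret at most $cB\log T+G^{\rm det}(\varphi,B)$ for all drift laws. The price in (2), restricted to deterministic policies, is $\approx N^{1/4}$.*

*Proof.* See Appendix A.8. ∎

## 5 Our Method

### 5.1 General Algorithm

Set $S=\lfloor\log_2T\rfloor+1$, $L=\lceil16\ln T\rceil\ge S$ and $P=2KS$.

**Algorithm 1** (Policy $\pi_B$). For $n=1,2,4,\ldots$, run the following on the *epoch* $[n,2n)\cap[1,T]$, stopping when the epoch ends.

1. Pull each arm $2L$ times in a row. Let $\nu$ be $\sqrt L$ times the largest absolute difference between consecutive rewards of one arm.
2. Set $\epsilon=\epsilon_0:=32LSB/n+\nu\sqrt{P/n}$.
3. Run a *stage* with accuracy $\epsilon$ until an alarm is raised.
4. Double $\epsilon$, discard the stage's data, and return to step 3.

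Within a stage, the odd-numbered rounds are *main rounds*. The even-numbered rounds are *slots*, dealt cyclically to $KS$ monitors $(i,m)$, where $i\le K$ and $m\in\{1,2,4,\ldots,2^{S-1}\}$. Each monitor thus owns one slot every $P$ rounds.

### 5.2 Key Modules

#### 5.2.1 Window-Based Index

Let $W(\epsilon)=P(1+\nu^2/\epsilon^2)$ and $\lambda=\epsilon/W(\epsilon)$. Define

$$U_i(t)=\min\Big\{1,\ \min_J\Big[\bar r_J+\frac{\nu}{\sqrt{|J|}}+\epsilon+\lambda(t-\min J)\Big]\Big\},\qquad U(t)=\max_iU_i(t).$$

Here $J$ ranges over all nonempty runs of consecutive main pulls of arm $i$ made before $t$ in this stage, and $\bar r_J$ is the average reward on $J$. Each main round pulls an arm maximizing $U_i(t)$.

#### 5.2.2 Monitors

A monitor with $Pm>2n$ is always idle. Every other monitor stores the last reward $y$ that it observed, starting from $y=1$. It groups its slots into *blocks* of $m$. At the first slot $t$ of a block, it starts a *probe* with probability

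$$p=\min\{1,\epsilon m/D\},\qquad D=(U(t)-y)_++\nu\sqrt m,$$

where $p=1$ if $D=0$. A probe pulls arm $i$ in the slots of its block. After each pull it checks two sums over its own pulls.

- If $\sum_u(r_u-U_i(u))>\nu\sqrt m$, it raises an alarm.
- If $\sum_u(U(u)-r_u)>\nu\sqrt m$, it stops early.

A slot not used by a probe repeats the preceding main arm, and its reward is ignored.

## 6 Conclusion

Up to logarithmic factors, a single number determines the best regret a policy can have across these drift classes: the regret it accepts on stationary instances. For an unknown exponent with $C=1$ and $\sigma\ge(K/T)^{1/3}$, ordinary statistical regret already pays for the monitoring needed. At polynomially smaller noise, no method of estimating $d$ or predicting from past rewards removes the price. We have not optimized the logarithms or constants, so the bounds give no numerical conclusions at the horizon of UEP's experiments.

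## A Derivations

### A.1 Known Drift

Suppose that, from some round on, all means are zero except that of a uniformly random arm $a$, which lies in $[0,h]$. Consider the action taken after $\ell$ such rounds, and let $N_a$ count the pulls of $a$ during them. Let $\mathbb E_0$ denote expectation when no arm is raised in those rounds.

By coupling and by Pinsker's inequality, raising $a$ changes the law of this action by at most $\min\{\mathbb E_0N_a,\frac h{2\sigma}\sqrt{\mathbb E_0N_a}\}$ in total variation. Average over $a$ and use $\sum_aN_a=\ell$. The raised arm is pulled with probability at most

$$\frac1K+\min\Big\{\frac\ell K,\ \frac h{2\sigma}\sqrt{\frac\ell K}\Big\}.$$

This is at most $3/4$ if $\ell\le K/4$ or $h\le\sigma\sqrt{K/(4\ell)}$.

First raise one arm by a constant for the whole horizon. Height 1 gives regret at least $K/16$, and height $\sigma\sqrt{K/(4T)}$ gives at least $\sigma\sqrt{KT}/8$.

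Next put a tent on an independent random arm in each segment. If one of the two conditions holds for $\ell=2w-2$, the regret is at least $hT/16$. We use two choices.

- Taking $w=\lceil K/8\rceil$ and $h=\omega_T(w)$ gives at least $T\omega_T(K)/128$.
- For real $w_0\in[1,T]$, take $w=\lceil w_0/2\rceil$ and $h=\min\{\omega_T(w),\sigma\sqrt{K/(8w)}\}$. This gives at least $\frac T{48}\min\{\omega_T(w_0),\sigma\sqrt{K/w_0}\}$.

For $w_0<1$ the last minimum is at most $\omega_T(K)$. For $w_0>T$ it is at most $\sigma\sqrt{K/T}$. All four terms of $\Psi$ are therefore covered. ∎

### A.2 Setup and Good Event

Fix an instance in $\mathcal E(\varphi)$. Step 1 costs at most $2KL$ per epoch. Fix an epoch in which it finishes, so $n\ge K$, and write $\omega=\omega_n$. By (F2), every mean has modulus $\omega$ in this epoch, and so does $\mu_t^*$. Concavity makes $\omega$ subadditive, with $\omega(ka)\le k\omega(a)$ for $k\ge1$.

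Let $\theta$ be the first of $\epsilon_0,2\epsilon_0,4\epsilon_0,\ldots$ with $\omega(W(\theta))\le\theta$. Put

$$W=W(\theta),\qquad \Delta_*=\sup\Big\{x\ge0:\ x\le4\,\omega\Big(\frac{nKx}{16B}\Big)\Big\}.$$

If $\theta>1$, the epoch's regret is at most $\theta n$. In A.3–A.5 we assume $\theta\le1$. The definitions then give

$$P\le\theta n,\quad \nu\sqrt{Pn}\le\theta n,\quad P\le W\le2n,\quad \omega(a)\le\theta(1+a/W). \tag{4}$$

In every stage with $\epsilon\le\theta$, they also give

$$\lambda\le\theta/W,\qquad LP/\epsilon\le nK/(16B). \tag{5}$$

A *stream* is the sequence of step 1 pulls of one arm, main pulls of one arm, or probe pulls of one monitor. We may give each stream its own independent noise sequence. Let $\mathcal G$ be the event that the following hold throughout the horizon.

- **(G1)** On any $k$ consecutive pulls in a stream of arm $i$, the noise sum has absolute value at most $\sigma_i\sqrt{kL}$.
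- **(G2)** Every completed step 1 gives $\nu\ge\sqrt L\max_i\sigma_i$.
- **(G3)** Over any interval in which a monitor starts no probe, its start probabilities sum to at most $L$.
- **(G4)** In each stage, consider the blocks called *charged* in A.5. Their start probabilities, summed over those preceding the first one to start a probe, total at most $L$.

There are at most $2T^2$ streams, so (G1) fails with probability at most $4T^4e^{-L/2}$. For (G2), each of $L$ disjoint reward differences of the noisiest arm is smaller than $\sigma_i$ in absolute value with probability at most $\mathbb P(|\mathcal N(0,2)|<1)<e^{-1/2}$.

For coins with predictable success probabilities $p_j$, the process $e^{\sum p_j}\mathbf 1\{\text{no success yet}\}$ is a supermartingale. Being charged is determined before a block starts. Union bounds over monitors and starting times therefore handle (G3) and (G4). Altogether $\mathbb P(\mathcal G^c)\le c/T$. We work on $\mathcal G$ in the following lemmas.

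### A.3 The Index

**Lemma 3.** *In a stage that starts at $t_0$ and has $\epsilon\le\theta$, the following hold for $t_0\le s\le t$.*

1. *$U(t)\le U(s)+\lambda(t-s)$.*
2. *$U_i(t)\ge\mu_{i,t}-\omega(n)$. If $\epsilon=\theta$, then $U_i(t)\ge\mu_{i,t}$.*
3. *$U_i(t)\ge\min\{U_i(s),\ \mu_{i,t}-\omega(t-s)\}-\nu$.*
4. *If $t\ge t_0+W$, then $U(t)\le\mu_t^*+5\theta$.*

*Proof.* Part 1 holds because the family of runs $J$ only grows. Part 2 follows from (4) and

$$\bar r_J+\nu/\sqrt{|J|}\ge\mu_{i,t}-\omega(t-\min J).$$

For part 3, the term for $J$ is at least $\min_{u\in J}[r_u+\epsilon+\lambda(t-u)]$. If $u<s$, the bracket is at least $U_i(s)-\nu$, because $\{u\}$ is a run available at time $s$. If $u\ge s$, it is at least $\mu_{i,t}-\omega(t-s)-\nu$.

For part 4, let $k=\lfloor W/P\rfloor\ge\max\{1,\nu^2/\theta^2\}$. The $Pk$ rounds ending at $t$ contain more than $Kk$ main rounds. So some arm $j$ has a run $J$ of $k$ main pulls there, followed by another at a time $u\le t$. Since $U(u)=U_j(u)$, part 1 gives

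$$U(t)\le\mu_{j,t}+\omega(W)+2\nu/\sqrt k+\epsilon+\lambda W\le\mu_t^*+5\theta.\qquad∎$$

By part 2 and (G1)–(G2), a stage with $\epsilon=\theta$ raises no alarm. Hence every stage has $\epsilon\le\theta$. Since $\epsilon_0\ge1/T$, there are at most $S$ stages.

### A.4 Cost of the Pulled Arms

**Lemma 4.** *In each stage, $\sum_t(U(t)-\mu_{I_t,t})\le c\theta n+2\sum D$, where the last sum is over the probes started.*

*Proof.* **Main rounds.** The first main pulls of the arms contribute at most $K$. Divide the stage into at most $4n/W$ windows of at most $W$ rounds. Consider any later main pull, and suppose it is its arm's $k$-th in its window.

If $k\ge2$, take $J$ to be the preceding $k-1$ pulls. If $k=1$, take $J$ to be the arm's previous main pull. With $a$ the time since that previous pull, both cases give

$$U(t)-\mu_{I_t,t}\le3\nu/\sqrt k+3\theta+2\theta a/W .$$

The terms $1/\sqrt k$ sum to at most $2\sqrt{KW}$ per window. The ages $a$ sum to at most $n$ per arm. Since $\nu\sqrt{K/W}\le\theta$ and $K\le W$, the total is at most $c\theta n$.

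**Unused slots.** Each contributes at most the bound for the preceding main round plus $\lambda+\omega(1)\le2\theta$.

**Probes.** Suppose a probe runs from $t_1$ to $t_2$ and changes the stored reward from $y$ to $y'$. Before its last pull, its sum of $U(u)-r_u$ is at most $\nu\sqrt m$. Its noise sum is also at most $\nu\sqrt m$. Its contribution is therefore at most

$$2\nu\sqrt m+U(t_2)-y'\le2D+\lambda(t_2-t_1)+y-y'.$$

For each monitor, the terms after $2D$ sum to at most $\lambda n+1+\nu$, because the stored rewards telescope. Summing over the $P/2$ monitors and using (4)–(5) gives at most $c\theta n$. ∎

### A.5 Failures of Optimism

We first show that the monitors of a nearly optimal arm hold recent information.

**Lemma 5.** *Suppose $\mu_{i,t}\ge\mu_t^*-2\theta$ and $Pm\le W$. Let $s$ be the time of the last probe pull of monitor $(i,m)$ before $t$ in this stage, or $s=t_0$ if there is none. Then*

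$$\omega(t-s)\le\Delta_*+11\theta+2\nu\sqrt m .$$

*Proof.* Put $x=2\omega(t-s)+7\theta+2\nu\sqrt m$. Consider a block starting at $u\in(s+W,t)$. If the monitor has no observation, then $D=\nu\sqrt m\le x$. Otherwise Lemma 3(4) gives

$$U(u)-y\le\mu_u^*+5\theta-\mu_{i,s}+\nu\le2\omega(t-s)+7\theta+\nu,$$

so again $D\le x$.

No probe started at $u$, so $p<1$ and hence $p\ge\epsilon m/x$. By (G3), there are at most $Lx/(\epsilon m)$ such blocks. Their starts are $Pm$ rounds apart, so

$$t-s\le W+Pm+LPx/\epsilon\le2W+\frac{nKx}{16B}.$$

If $x>\Delta_*$, this gives $\omega(t-s)\le2\theta+x/4$, and thus $x\le22\theta+4\nu\sqrt m$. In either case the claim follows from $\omega(t-s)\le x/2$. ∎

**Lemma 6.** *Let $g_t=\mu_t^*-U(t)$ and $\Delta=2\Delta_*+10\nu$. In each stage,*

$$\sum_tg_t\le c\theta n+2LP\Delta^2/\epsilon .$$

*Proof.* **Step 1: size of a failure.** Let $i$ be optimal at $t$, and take $s$ from Lemma 5 with $m=1$. Either $U_i(s)=1$, or the pull at $s$ raised no alarm. In both cases $U_i(s)\ge\mu_{i,s}-2\nu$. Lemma 3(3) and Lemma 5 give

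$$g_t\le\omega(t-s)+3\nu\le\Delta/2+11\theta.$$

Call $t$ *bad* if $g_t>22\theta$. The other rounds contribute at most $22\theta n$. Every bad round has $22\theta<g_t\le\Delta$.

**Step 2: a probe detects it.** For bad $t$, let $m\ge1$ be the least power of two with $g_t\sqrt m\ge4\nu$. Then $m=1$ or $g_t\sqrt m<6\nu$. It follows that

$$g_t\sqrt m\le\Delta,\qquad Pm\le W.$$

By (4), monitor $(i,m)$ exists and is not permanently idle. *Charge* $g_t$ to its first block starting after $t$.

That block ends by time $t+2W$. By Lemma 3(1), each of its slots $v$ within the stage has

$$\mu_{i,v}-U(v)\ge g_t-4\theta>g_t/2.$$

A probe in this block cannot stop early, by (G1)–(G2). Its full alarm sum exceeds $mg_t/2-\nu\sqrt m\ge\nu\sqrt m$. So once a charged block starts a probe, the stage ends within $W$ rounds.

**Step 3: probes are likely enough.** Let a charged block start at $u$ within the stage. Then $\mu_{i,u}\ge\mu_u^*-2\theta$ and $U(u)<\mu_{i,u}$. Apply Lemma 5 at $u$, with its corresponding $s$. We obtain

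$$D\le\omega(u-s)+\nu+\nu\sqrt m\le\Delta+3\nu\sqrt m.$$

At most $Pm$ rounds charge this block. If $g$ is their largest charge, the total is at most $Pmg$. There are two cases.

- If $p<1$, then $Pmg/p=PgD/\epsilon\le P(\Delta^2+3\nu\Delta)/\epsilon\le2P\Delta^2/\epsilon$.
- If $p=1$, then $Pmg\le P\Delta^2/g\le P\Delta^2/\epsilon$.

By (G4), the charged blocks preceding the first one to start a probe carry at most $2LP\Delta^2/\epsilon$ in total.

All remaining bad rounds, including those whose blocks would start after the stage, lie within $2W$ rounds of the stage's end. By Lemma 3(2) and (4), they contribute at most $3W\omega(n)\le9\theta n$. ∎

### A.6 Cumulative Regret

**Bounding $\Delta_*$.** For a law of type (b), $\omega(a)\le a/n$, so $\Delta_*=0$. For type (a), suppose $x>0$ satisfies $x\le4\varphi(z)$ with $z=Kx/(16B)$. Then $z\le1/4$ and $\varphi(z)\ge4Bz/K$, so $zT\in\mathcal W(\varphi,B)$. Thus $G(\varphi,B)\ge TKx^2/(64B)$.

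With (5), this gives $LP\Delta_*^2/\epsilon\le4G(\varphi,B)$. Also $P\nu^2/\epsilon\le\nu\sqrt{Pn}\le\theta n$. Sum Lemmas 4 and 6 over the stages. On $\mathcal G$, the epoch's regret is at most

$$cL^2\big(\theta n+G(\varphi,B)\big)+2Z, \tag{6}$$

where $Z\ge0$ sums $D$ over the probes started in stages with $\epsilon\le\theta$. This also holds when $\theta>1$.

**Bounding $Z$.** Every block has $pD\le\epsilon m$, and a monitor has at most $3n/(Pm)$ blocks per stage. Since $\epsilon$ doubles between stages, $\mathbb E[Z\mid\nu]\le3\theta n$.

**Bounding $\theta$.** By (G1), $\nu\le2L(\sigma+\omega(1))$. If $\theta>\epsilon_0$, then $x=\theta/2$ and $w=W(x)$ satisfy $x<\omega(w)$. There are three cases.

- If $x\ge\nu$, then $x<\omega(2P)\le4L\omega(K)$.
- If $x<\nu$ and $\sigma\le\omega(1)$, then $x<4L\omega(K)$.
- Otherwise $x<\nu\le4L\sigma$, so $w\le64L^3K\sigma^2/x^2$. Together with $x<\omega(w)$, this gives $x\le8L^{3/2}\eta_n$.

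Including the case $\theta=\epsilon_0$, and using $n\ge K$, we get

$$\theta n\le cL^2\big(B+\sigma\sqrt{Kn}+n\omega_n(K)+n\eta_n\big).$$

For type (a), concavity gives $n\omega_n\le T\omega_T$, and hence $n\eta_n\le T\eta_T$. For type (b), $n\omega_n(K)\le K$ and $n\eta_n=(\sigma^2K)^{1/3}n^{1-d/3}\le\max\{K,T\eta_T\}$.

So $\mathcal G$ implies $\theta n\le cL^2(B+\Psi(\varphi))$, an event determined by $\nu$. It follows that $\mathbb E[Z\mathbf 1_{\mathcal G}]\le cL^2(B+\Psi(\varphi))$. Summing (6) over the $S$ epochs and adding $T\,\mathbb P(\mathcal G^c)\le c$ proves Theorem 2. ∎

### A.7 The Price of Adaptation

Note that $\Psi(0)=KA\le\Psi(\varphi)$ for every law. By Lemma 1, the price is at least $1/c$, so it suffices to consider ratios $\rho\ge1$. Theorems 1 and 2 give two criteria for a family containing the zero law.

- If $G(\varphi,\rho KA)\le c\rho\Psi(\varphi)$ throughout the family, the price is at most $c\rho(\log T)^5$.
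- If a policy has ratio at most $\rho$, then $G(\varphi,32\rho KA)\le c\rho\Psi(\varphi)$ throughout the family.

**Unknown exponent.** Only $d<1$ contributes to $G$. Put $\psi_d=N^{-d}+(\sigma^2/N)^{d/(2d+1)}$. Then

$$G(\varphi_d,\rho KA)\le\rho T\psi_d\iff\rho^2\ge\psi_d^{\,d-1}A^{-1-d}.$$

Multiplying $\rho$ by a constant absorbs the constants in the second criterion. Hence

$$\mathrm{Price}\approx\max\Big\{1,\ \sup_{0<d<1}\big(\psi_d^{\,d-1}A^{-1-d}\big)^{1/2}\Big\}.$$

The case $N=1$ is immediate. Otherwise write $\sigma=N^{-\gamma}$ with $\gamma\in[0,\infty]$. Within universal constants, $\psi_d^{\,d-1}A^{-1-d}$ equals $N^{F(d)}$, where

$$F(d)=d(1-d)\min\Big\{1,\frac{1+2\gamma}{1+2d}\Big\}-(1+d)\Big(\frac12-\gamma\Big)_+ .$$

- If $\gamma\ge1/2$, then $F(d)\le d(1-d)$, with equality at $d=1/2$. The maximum is $1/4$.
- If $1/3\le\gamma\le1/2$, then $F'(d)=1/2+\gamma-2d\ge0$ on $(0,\gamma)$. On $[\gamma,1)$, $F$ is concave, with initial slope $(1-4\gamma)/(2+4\gamma)<0$. The maximum is $F(\gamma)=(3\gamma-1)/2$.
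- If $\gamma\le1/3$, then $F\le0$, because $F$ is nondecreasing in $\gamma$.

This proves (2).

**All laws.** Put $x=\rho A$ and $q=x/N+(\sigma^2x/N)^{1/3}$. Then

$$\rho xq=\rho^3A^2/N+(\rho^7\sigma^2A^4/N)^{1/3}. \tag{7}$$

For the upper bound, let $\rho$ be the right side of (3), so that $\rho xq\ge1$. Laws of type (b) have $G=0$. For type (a), suppose $v=\varphi(z)>xz$. Concavity and monotonicity give $\varphi(u)\ge\min\{xu,v\}$ for all $u$, so $\Psi(\varphi)\ge T\min\{v,q\}$. Also

$$zv\le v^2/x\le\min\{v,1/x\}\le\rho\min\{v,q\}.$$

Thus $G(\varphi,xK)\le\rho\Psi(\varphi)$, and the first criterion applies.

For the lower bound, suppose a policy has ratio at most $\rho$, and take $\varphi(z)=\min\{1,64xz\}$. The choice $w=T/(64x)$ gives $G(\varphi,32xK)\ge T/(64x)$, while $\Psi(\varphi)\le65Tq$. The second criterion forces $\rho xq\ge1/c$. By (7), this proves (3). ∎

### A.8 Deterministic Policies

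**Lower bound.** Take $w_1\in\mathcal W(\varphi,32B)$. If $w_1<1$, then $T\omega_T(w_1)\le\Psi(\varphi)$ and Lemma 1 suffices. Otherwise use $w$, $h$ and the stationary instance from Lemma 2.

The action sequence on that instance is deterministic. By (1), some arm $i\ne1$ is pulled at most $4B/(hK)<T/(8w)$ times. At least $T/(8w)$ segments therefore contain no pull of $i$. Add a tent to $i$ in each of them. The actions do not change, and the regret is at least $hT/32\ge T\omega_T(w_1)/64$.

**Upper bound.** In epoch $n$, pull each arm once. Afterwards pull an arm maximizing

$$V_i(t)=y_i+\frac{B}{Kn}(t-t_i),$$

where $y_i$ is the arm's last reward and $t_i$ is the time of that pull. The sum of $V_{I_t}(t)-r_t$ telescopes to at most $K+B$. In every such round,

$$\mu_t^*-V_{I_t}(t)\le\sup_{0<a\le n}\Big(\omega_n(a)-\frac{Ba}{Kn}\Big)\le\frac{G^{\rm det}(\varphi,B)}T .$$

Indeed, the bracket is positive only if the law has type (a) and $aT/n\in\mathcal W(\varphi,B)$. The total regret is at most $3BS+G^{\rm det}(\varphi,B)$.

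**Price.** Take $B=KN^{1/4}$. Since $4d(1-d)\le1$, we have $G^{\rm det}(\varphi_d,B)\le N^{1/4}\cdot TN^{-d}$ for all $d<1$. For $d\ge1$ it is zero. Conversely, a ratio $\rho\ge1$ forces $R_\pi(0)\le\rho K$. The lower bound at $d=1/2$ then gives $T/(32\rho)\le c\rho TN^{-1/2}$, so $\rho\ge N^{1/4}/c$. ∎
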